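# A Short Proof of Robust Path Tracking for Uncertain Dubins Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Xue and Yong (2026) for a sliding mode controller that steers a Dubins vehicle onto a reference path under bounded speed and turn rate disturbances. As in that theorem, the path satisfies a disturbance-dependent curvature bound, its curvature changes sign finitely often, and the initial errors lie in a prescribed set. One function bounds the errors, after which the sliding variable and the lateral error fix each other's signs until both vanish. Under the same assumptions, the argument gives finite-time convergence when the path is long enough. It also removes a restriction on the controller parameter, so that all relative disturbance bounds below one are admissible.

## 1. Introduction

A Dubins vehicle moves forward at a fixed speed and has a minimum turning radius. Following a curved path uses part of its turning authority, and disturbances such as wheel slip take away more. The remainder may be too small to hold the vehicle on a sliding surface, which complicates the analysis of even simple tracking laws.

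Balluchi et al. (1996) introduced a sliding mode path tracking law for the undisturbed vehicle. Its switching function appears with an added robustness parameter in Festl et al. (2023). For small heading errors, it reduces to the switching function of terminal sliding mode control for the double integrator (Levant (1993); Ruderman (2020)). The usual terminal-mode argument needs both branches of the switching curve to attract, which can fail on a curved path.

Xue and Yong (2026) treated curved paths with multiplicative disturbances, and to our knowledge theirs is the only earlier proof for this setting. They obtain an invariant set from Nagumo's theorem by examining four boundary arcs, one of them with an auxiliary function. They then estimate the derivative of a Lyapunov function on both sides of one branch of the switching curve. Finally, they reuse the boundary computations to follow the possible transitions among four regions of the phase plane.

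*Contributions.* We keep the controller and the set of Xue and Yong (2026) and replace the analysis. First, the set is a sublevel set of a single function, and one derivative estimate handles both directions of turning. Second, while the path turns left, the sliding variable $\sigma$ and the lateral error $e$ obey the chain

$$\sigma\ge0\ \Longrightarrow\ e\le0\ \Longrightarrow\ \sigma\le0\ \Longrightarrow\ e\ge0 .$$

Each inequality is reached in bounded time and then persists, and the last implication is the mirror image of the first. The argument has no branching and uses only one-variable calculus. It proves their convergence theorem in full, for a larger parameter range and with a settling bound.

We also prove their companion invariance theorem, under two conventions that its original proof uses but its statement omits. Section 4 shows that invariance fails without them. Neither convention restricts the convergence theorem.

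## 2. Problem Formulation

*System Model.* The vehicle has position $(x,y)$, heading $\theta$, constant nominal speed $v>0$ and minimum turning radius $R$:

$$\dot x=(1+d_1)v\cos\theta,\qquad \dot y=(1+d_1)v\sin\theta,\qquad \dot\theta=(1+d_2)\omega,\qquad |\omega|\le \frac vR. \tag{1}$$

The disturbances are measurable and satisfy $|d_i(t)|\le\bar d_i<1$. We write

$$\rho:=\frac{1-\bar d_2}{1+\bar d_1}\in(0,1].$$

*Path Tracking Objective.* The reference is a regular curve $\hat g(s)$ with signed radius of curvature $\hat R(s)$, where $\hat R=+\infty$ at points of zero curvature. Xue and Yong (2026) take $s\in[0,1]$. Since a vehicle eventually runs off a finite path, we also allow $s\in[0,\infty)$.

**Assumption 1** (Reference Path Constraints).

- A) The path is $C^1$ and piecewise $C^2$. It consists of finitely many arcs, on each of which the curvature is either nonnegative or nonpositive.
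- B) $|\hat R(s)|\ge\underline R$, with $\underline R\ge R$ given in (4) below.
- C) Each point at distance less than $R$ from the path has a unique nearest point on it.

Let $\hat g(\hat s)$ be the point of the path nearest to the vehicle. Let $e$ be the lateral error divided by $R$, counted positive to the left. Let $\varphi$ be the heading error, and put $\kappa:=R/\hat R(\hat s)$. We use the normalized distance traveled, $\tau:=\frac vR\int_0^t(1+d_1)\,dt$, as the independent variable. With primes denoting $d/d\tau$, the standard transverse (Frenet) equations are

$$e'=\sin\varphi,\qquad \varphi'=bu-\frac{\kappa\cos\varphi}{1-\kappa e},\qquad\text{where } u:=\frac{R\omega}{v},\quad b:=\frac{1+d_2}{1+d_1}\ge\rho. \tag{2}$$

The nearest point advances along the path at the rate $R\cos\varphi/(1-\kappa e)$.

The errors of Xue and Yong (2026) are $(\tilde y,\tilde\theta)=\operatorname{sign}(\hat R)\,(Re,\varphi)$, and (2) is their equation (6). Omitting the sign factor keeps the state continuous at inflections.

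As in their work, the errors are considered for as long as the transverse frame is defined. Thus a *motion* is a locally absolutely continuous solution of (2) with $1-\kappa e>0$, on a finite or infinite time interval starting at $0$. Relations between derivatives hold almost everywhere.

**Problem 1.** Find a feedback law and a set $\mathcal S$ such that, for all admissible disturbances, every motion starting in $\mathcal S$

1. remains in $\mathcal S$, and
2. satisfies $(e,\varphi)\to(0,0)$ if it is defined for all $t\ge0$.

## 3. Main Results

For $q\in[0,1)$, put $k:=1-q$ and $h(\varphi):=\operatorname{sign}(\varphi)(1-\cos\varphi)$. On $(-\pi,\pi)$, the function $h$ is increasing, with derivative $|\sin\varphi|$. The controller is

$$u=\operatorname{sign}(\sigma),\qquad \sigma:=-ke-h(\varphi). \tag{3}$$

Since $\sigma$ is odd, this is the law (7)–(8) of Xue and Yong (2026). When $\sigma=0$ we allow any $u\in[-1,1]$, so all solutions in the sense of Filippov (1988) are covered. The proofs are in the Appendix.

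### 3.1 Forward Invariance of Lateral and Heading Errors

Fix $a\in[0,1]$ and $p\in[1-\rho,1)$, and put $m:=1-p$. Here $a$ is the intercept that Xue and Yong (2026) denote by $(\tilde y/R)_d$. Their curvature condition is

$$|\hat R|\ge\underline R:=\Big(\frac2m-a\Big)R,\qquad\text{that is,}\qquad |\kappa|\,(2-ma)\le m. \tag{4}$$

In particular, $|\kappa|\le m$. Their set $\mathcal S$ consists of the states with $|e|\le a$, $|\varphi|\le\pi/2$ and

$$\begin{aligned}\Gamma_1&:=m(a-e)-2(1-\cos\varphi)\ge0&&\text{if }\varphi\ge0,\\ \Gamma_2&:=m(a+e)-2(1-\cos\varphi)\ge0&&\text{if }\varphi\le0.\end{aligned} \tag{5}$$

It is symmetric about the origin, so it is the same in both sign conventions.

**Theorem 1** (Robust Invariance). *Let $0\le a\le1$ and $1-\rho\le p\le q<1$, and let the path satisfy Assumption 1 with (4). Under the controller (3), every motion starting in $\mathcal S$ remains in $\mathcal S$.*

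**Remark 1.** Theorem 1 of Xue and Yong (2026) does not state the condition $p\le q$, and its formula for $\mathcal S$ omits the sign conditions on $\varphi$ in (5). Its proof uses both. It treats $\Gamma_1=0$ only for nonnegative heading errors and $\Gamma_2=0$ only for nonpositive ones. It also takes $\sigma\le0$ along $\Gamma_1=0$, which for $a>0$ is equivalent to $p\le q$.

### 3.2 Sliding Mode Control

The main theorem needs no relation between $p$ and $q$.

**Theorem 2** (Convergence). *Let $0\le a\le1$ and $1-\rho\le p<1$, and let the path satisfy Assumption 1 with (4). Apply the controller (3) with*

$$1-\rho\le q<1, \tag{6}$$

*and consider any motion starting in $\mathcal S$. If $\kappa$ does not change sign during some time interval of length*

$$T:=\frac{R}{(1-\bar d_1)v}\left(\frac{\pi}{\rho}+\frac{2\pi}{\rho^2}+4\sqrt{\frac{a}{1-q}}\right), \tag{7}$$

*then $e=\varphi=0$ from the end of that interval onward. In particular, if the motion is defined for all $t\ge0$, then both errors vanish after a finite time, and $\lim_{t\to\infty}(\tilde y,\tilde\theta)=(0,0)$.*

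With $p=1-\rho$, which gives the largest $\mathcal S$, the two theorems solve Problem 1 for every $q$ in (6).

**Remark 2.** Theorem 2 of Xue and Yong (2026) is the limit statement above under the additional hypothesis $q\le\rho$, which forces $\rho\ge\frac12$. Its initial states are specified in their Problem 1. The additional hypothesis arises from bounding the curvature term in (2) by $1$ on the outer side of a turn, where (4) in fact bounds it by $\rho$.

## 4. Examples

*Larger disturbances.* Let $\bar d_1=\bar d_2=\frac12$, so that $\rho=\frac13$. No $q$ satisfies $1-\rho\le q\le\rho$. Theorem 2, with $p=\frac23$ and $a=1$, applies to every $q\in[\frac23,1)$ and every path satisfying Assumption 1 with $\underline R=5R$.

*Necessity of the conventions in Remark 1.* Take $a>0$, a straight path and $d_1=d_2=0$. At a state with $0<\varphi<\pi/2$ and $\sigma>0$ we have $\varphi'=1$, so

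$$\Gamma_1'=-(2+m)\sin\varphi<0,\qquad \Gamma_2'=-(2-m)\sin\varphi<0.$$

Along the arc $\Gamma_1=0$, $\varphi>0$, we have $\sigma\to(p-q)a$ as $e\downarrow-a$. If $q<p$, motions starting near that end of the arc therefore leave $\mathcal S$.

Along the arc $\Gamma_2=0$, $\varphi>0$, we have $\sigma\to ka>0$ as $e\downarrow-a$. Hence the set obtained by imposing both inequalities in (5) for all $\varphi$ is not invariant for any $q$. That set is contained in $\mathcal S$, so Theorem 2 covers its initial states as well.

## 5. Conclusions

We proved the convergence theorem of Xue and Yong (2026) using one bounding function and a chain of sign implications. Under their path assumptions and for initial errors in their set, the proof also gives a settling bound on sufficiently long arcs without inflection, and it dispenses with the condition $q\le\rho$. We did not optimize the bound (7), and we did not treat the boundary layer version of the controller.

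## 6. Appendix

Both proofs use the reflection $(e,\varphi,\kappa,u)\mapsto-(e,\varphi,\kappa,u)$, which preserves (2)–(4) and reverses the sign of $\sigma$.

### 6.1 Proof of Theorem 1

The hypotheses give $0<k\le m\le b$. For $|\varphi|\le\pi$, define

$$g:=me+h(\varphi),\qquad W:=1-\cos\varphi+|g|.$$

The function $W$ is unchanged by the reflection, and for $\varphi\ge0$ it equals $\max\{-me,\ me+2(1-\cos\varphi)\}$. Also, $W\le1$ forces $|\varphi|\le\pi/2$. Hence $\mathcal S=\{W\le ma\}$.

To leave $\mathcal S$, a motion would have to increase $W$ within the band $ma<W<2$, where $|\varphi|<\pi$. So it suffices to show that $W'\le0$ almost everywhere in this band. Fix an instant at which (2) holds and $|g|$ is differentiable. By reflection, assume $\varphi\ge0$, so that $g'=(m+\varphi')\sin\varphi$.

If $g\le0$, then $|g|'=-g'$, since at a zero of $g$ both derivatives vanish. Thus $W'=-m\sin\varphi\le0$.

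If $g>0$, then $-\sigma\ge\frac km g>0$, so $u=-1$. Moreover, $2-W=2\cos\varphi-me$. Therefore

$$W'=(m+2\varphi')\sin\varphi\le-\Big(m+\frac{2\kappa\cos\varphi}{1-\kappa e}\Big)\sin\varphi=-\frac{m+\kappa(2-W)}{1-\kappa e}\,\sin\varphi\le0,$$

where the last inequality follows from $0<2-W<2-ma$ and (4). ∎

### 6.2 Proof of Theorem 2

Lowering $p$ to $1-\rho$ enlarges $\mathcal S$ and weakens (4), so we may assume $m=\rho\ge k$. Theorem 1 then gives $|e|\le a$ and $|\varphi|\le\pi/2$ throughout the motion. The nearest point thus never moves backward. By Assumption 1-A, the motion splits into finitely many intervals on which $\kappa$ does not change sign.

Consider any interval without a sign change. By reflection, assume $0\le\kappa\le m$ on it. We show that each inequality below is reached within the stated amount of $\tau$ once the preceding one holds, and then persists to the end of the interval.

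*Step 1: $\sigma\ge0$, within $\pi/m$.* While $\sigma<0$, we have $\varphi'\le-m$, which cannot last longer than $\pi/m$. At such times also

$$\sigma'=-k\sin\varphi-|\sin\varphi|\,\varphi'\ge(m-k)|\sin\varphi|\ge0,$$

so $\sigma$ cannot pass from zero to a negative value. (For $\varphi\ge0$, this is the Region 3 estimate of Xue and Yong (2026).)

*Step 2: $e\le0$, within $2\sqrt{a/k}$.* While $e>0$, the inequality $\sigma\ge0$ gives $\varphi<0$ and $\sin^2\varphi\ge1-\cos\varphi\ge ke$. This is the usual terminal sliding inequality $e'\le-\sqrt{ke}$, or $(\sqrt e)'\le-\sqrt k/2$. It gives both the time bound and persistence.

*Step 3: $\sigma\le0$, within $2\pi/m^2$.* Put $z:=-e\in[0,1]$. While $\sigma>0$,

$$\varphi'\ge m-\frac{\kappa}{1+\kappa z}\ge m-\frac{m}{1+mz}\ge\frac{m^2}{2}z\ge0. \tag{8}$$

As in the method of Prüfer (1926), let $\psi\in[-\frac\pi2,\frac\pi2]$ be the polar angle of the point $(z,\varphi)$, which is nonzero because $\sigma>0$. Since $\varphi\sin\varphi\ge\varphi^2/2$ and $m\le1$,

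$$\psi'=\frac{z\varphi'+\varphi\sin\varphi}{z^2+\varphi^2}\ge\frac{m^2}{2}.$$

So $\sigma>0$ cannot last longer than $2\pi/m^2$.

For persistence, suppose that $\sigma(\tau_0)=0$ and $\sigma>0$ on $(\tau_0,\tau_1]$. Since $e\le0$, we have $\varphi(\tau_0)\ge0$. By (8), $\varphi$ is nondecreasing on $[\tau_0,\tau_1]$, and hence so is $e$. Then $\sigma=-ke-h(\varphi)$ is nonincreasing there, a contradiction.

*Step 4: $e\ge0$, within $2\sqrt{a/k}$.* This is the reflection of Step 2, which did not involve $\kappa$.

Together, the four inequalities give $e=\sigma=0$, and hence $\varphi=0$. Adding the four durations and using $d\tau/dt\ge(1-\bar d_1)v/R$ gives (7). On each later interval, all four inequalities hold from the start and persist, so the errors remain zero. Finally, if the motion is defined for all $t\ge0$, its last interval is unbounded and therefore contains an interval of length $T$. ∎
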